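# The Query Complexity of Geodesically Convex Optimization on Manifolds with Decaying Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lipschitz geodesically convex optimization on complete Riemannian manifolds whose sectional curvature at distance $r$ from a known point is at least $-1/\ell(r)^2$, where $\ell$ is nondecreasing and $b$-Lipschitz. A minimizer lies within distance $R$ of that point. In the worst case over such manifolds of all dimensions, we prove that a small relative accuracy $\varepsilon$ takes
$$\Theta\Big(\varepsilon^{-2}\Big(1+\int_0^R\frac{dr}{\ell(r)}\Big)\Big)$$
stochastic subgradients, with constants depending only on $b$. For $b<1$, the lower bound holds even for randomized algorithms that see the objective exactly near each query. The upper bound allows deterministic convex inequality constraints. When the curvature is at least $-\kappa/(1+r)^2$, the complexity is therefore logarithmic in $R$, whereas the uniform curvature bound gives an estimate linear in $R$. On a surface of this class, stochastic gradient descent with any prescribed nonincreasing step sizes needs a number of iterations polynomial in $R$. In particular, the rate of Khuzani and Li for asymptotically elliptic manifolds does not extend to an arbitrary reference point.

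## 1. Introduction

Khuzani and Li [10] analyze a stochastic primal-dual method for the problem
$$\min_{x\in\mathcal M} f(x)=\mathbb E[F(x;\xi)]\qquad\text{subject to}\quad h_k(x)\le0,\quad k=1,\dots,m, \tag{1}$$
where $f$ and the $h_k$ are geodesically convex on a Riemannian manifold $\mathcal M$. Most guarantees for such problems use one lower bound on the sectional curvature $K$. If $K\ge-1/\ell^2$ and a minimizer is within distance $R$, then $\mathcal O((1+R/\ell)/\varepsilon^2)$ subgradients give relative accuracy $\varepsilon$ when $m=0$ [18]. This estimate charges the worst curvature over the whole distance $R$.

A distinctive feature of [10] is a hypothesis that varies with position. A manifold is called *asymptotically elliptic* there if
$$K_p\ge-\kappa/d^2(p,q) \tag{2}$$
for a reference point $q$. Under (2), Section 3.4 of [10] states a rate in which the curvature enters only through $\kappa$. The assumption allows any $q$, while the proof takes $q$ to be the minimizer. If $q$ is instead a fixed point of the manifold, the algorithm may have to find its way out of the strongly curved region around $q$. We determine what this costs.

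### 1.1. Contributions

Suppose that $K\ge-1/\ell(r)^2$ at distance $r$ from a base point, with $\ell$ nondecreasing and Lipschitz. We show that the worst-case complexity is governed by $\int_0^R dr/\ell(r)$, the radius measured in units of the local curvature scale (Theorem 1).

The main step is a lower bound without noise (Theorem 2). It holds for randomized algorithms on every rotationally symmetric Hadamard manifold, once the dimension is large enough, and it depends only on the growth of the warping function.

We match it with a subgradient method that increases its step size by stages and backtracks (Theorem 3). The method needs only a second moment of the noise. It needs no upper curvature bound and no injectivity radius.

For $K\ge-\kappa/(1+r)^2$ with fixed $\kappa>0$, the stochastic complexity is thus $\Theta(\varepsilon^{-2}\log R)$ for $R\ge 2$. Under the same hypothesis, the method of [10] with any prescribed decreasing step sizes can need $R^{\Omega(1)}$ iterations for constant accuracy (Theorem 4).

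### 1.2. Previous Works

- *Uniform curvature bounds.* Zhang and Sra [18] proved the upper bound quoted above. Dodd, Sharrock and Nemeth [7] obtain step sizes that need no tuning, also under a uniform bound.

- *Lower bounds.* Hamilton and Moitra [9] and Criscitiello and Boumal [5, 6] showed that negative curvature makes optimization harder. The closest results are those of Criscitiello [4] and Wu et al. [17], who prove that the bound of [18] is optimal for deterministic algorithms on hyperbolic space. Their proofs use constant curvature, where convex half-spaces pass through every point in every direction. For $K\ge-\kappa/(1+r)^2$ with fixed $\kappa$, these works leave the multiplier of $\varepsilon^{-2}$ between a constant and $\mathcal O(R)$.

- *Decaying curvature.* Radial curvature bounds are classical in geometry [1, 12]. We know of no earlier matching complexity bounds under such hypotheses.

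- *Borrowed techniques.* Adding distances to half-spaces to the distance to a hidden minimizer, with geometrically shrinking uncertainty, is an idea of [6, Appendix A]. As in [4], our ramps vanish at the minimizer with a margin. Hiding coordinates by a random rotation follows [3, 16], and our two-dimensional bound is a standard packing and Fano argument [9, 15]. We treat constraints by Polyak's switching rule [11, 14]. Backtracking and knockout tournaments under noise go back to [8].

Section 2 collects the geometric tools. Section 3 states the results and the algorithm, and Section 4 applies them. Section 5 contains the main proofs, and Section 6 lists what remains open. Three technical lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1. Convexity and comparison

All manifolds are smooth, connected and complete. A function is *convex* if it is convex along every geodesic. A vector $g\in T_x\mathcal M$ is a *subgradient* of $f$ if $f(\exp_xv)\ge f(x)+\langle g,v\rangle$ for all $v$. On a Hadamard manifold, the distance to a closed convex set is convex, the nearest point of that set is unique, and $\log_x$ is 1-Lipschitz [2, 13]. We write $\mathbb B(x,r)$ for a closed ball.

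**Lemma 1 (Local law of cosines).** *Suppose $K\ge-1/\ell^2$ on $\mathbb B(x,2a)$. Let $y=\exp_xv$ with $\|v\|=d(x,y)=d$. Then for $\|w\|\le a$,*
$$d^2(\exp_xw,y)\le d^2-2\langle v,w\rangle+(1+2a/\ell)(1+d/a)\|w\|^2 .$$

### 2.2. Model manifolds

A *warping function* is a smooth odd function $\varphi$ with $\varphi'(0)=1$ that is convex on $[0,\infty)$. Let $\mathcal M^n_\varphi$ be $\mathbb R^n$ with the metric $dr^2+\varphi(r)^2g_{S^{n-1}}$. We write its points as $x=rz$ with $\|z\|=1$, and its origin as $o$. Its sectional curvatures lie between
$$-\varphi''/\varphi\qquad\text{and}\qquad-(\varphi'^2-1)/\varphi^2, \tag{3}$$
so it is a Hadamard manifold. Orthogonal maps are isometries, and hence linear subspaces are totally geodesic.

Use polar coordinates $(r,\theta)$ in a plane through $o$. Along a unit-speed geodesic that misses $o$, put $\dot r=\sin\beta$ with $|\beta|<\pi/2$. Let $r_{\min}$ be the distance from $o$ to the complete geodesic. Clairaut's relation and the equation $\ddot r=\varphi\varphi'\dot\theta^2$ give
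$$\varphi(r)^2|\dot\theta|=\varphi(r)\cos\beta=\varphi(r_{\min}),\qquad|\dot\theta|=\dot\beta/\varphi'(r). \tag{4}$$
Thus a segment that stays at radii at least $s>0$ sweeps an angle less than $\pi/\varphi'(s)\le\pi$.

A path that starts at radius $R$ either reaches radius $R/2$ or stays outside it. Therefore
$$d\big((R,0),(r,\theta)\big)\ge\min\{R/2,\ \theta\,\varphi(R/2)\},\qquad0\le\theta\le\pi. \tag{5}$$

Fix $R>0$. For unit vectors $z,e$ with $\langle z,e\rangle=s$, define
$$A(r,s)=\operatorname{dist}\big(rz,\{x:\langle x,e\rangle\le0\}\big),\qquad B(r,s)=d(rz,Re).$$

**Lemma 2.** *The functions $A,B$ do not depend on $n\ge2$, and the following hold.*

*(a) $A$ is nondecreasing in $s$, and is $C^1$ with $A_s>0$ on $(0,\infty)\times(0,1)$. $B$ is nonincreasing in $s$, and is $C^1$ on $(0,\infty)\times(-1,1)$.*

*(b) If $c\ge0$ and $c+\|v\|\le1$, then $rz\mapsto A(r,\langle v,z\rangle+c)$ and $rz\mapsto B(r,\langle v,z\rangle-c)$ are convex and 1-Lipschitz.*

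*(c) If $r>0$, $0<a<1$, $|s|<1$ and $3\arcsin a<\arccos s$, then*
$$|B_s(r,s)|\le\frac{2A_s(r,a)}{\sqrt{1-s^2}}.$$

The constant in (c) is the same for every $\varphi$. This inequality takes the place of hyperbolic trigonometry in our lower bound.

## 3. Problem Statement and Algorithm

### 3.1. Problem and Assumptions

**Problem 1.** Let $o\in\mathcal M$. The functions $f,h_1,\dots,h_m$ are convex and 1-Lipschitz, and (1) has a solution $x_*\in\mathbb B(o,R)$. Find an *$\varepsilon$-solution*, that is, a point $x$ with $f(x)\le f(x_*)+\varepsilon R$ and $h_k(x)\le\varepsilon R$ for all $k$.

Other Lipschitz constants reduce to this case by scaling. We consider two oracles.

- A *stochastic oracle* returns a random $g\in T_x\mathcal M$ whose law, given the past, depends only on the query $x$. Its mean is a subgradient of $f$, and $\mathbb E\|g\|^2\le1$. The oracle also returns exact values and subgradients of the $h_k$.
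- The *local oracle* returns the germs of $f$ and the $h_k$ at $x$. It reveals the values and all subgradients, so it can simulate a stochastic oracle.

**Assumption 1.** There is a nondecreasing function $\ell:[0,\infty)\to(0,\infty)$ such that $K_p\ge-\ell(d(o,p))^{-2}$ for all $p\in\mathcal M$.

Algorithms know $\mathcal M,o,\ell,R,\varepsilon$. They may randomize and query anywhere. Let $N_{\rm st}(\ell,R,\varepsilon)$ be the least $T$ such that, on each $(\mathcal M,o)$ of any dimension satisfying Assumption 1, some algorithm with at most $T$ stochastic queries solves every instance with probability at least $2/3$. Define $N_{\rm loc}$ likewise for the local oracle.

**Notation.** The letters $c,C$ denote positive universal constants unless defined otherwise. We put $\varepsilon_0=1/40000$ and
$$I(r)=\int_0^r\frac{ds}{\ell(s)},\qquad\Lambda=1+I(R).$$

### 3.2. Complexity under Decaying Curvature

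**Theorem 1 (Query complexity).** *Let $\ell$ be positive, nondecreasing and $b$-Lipschitz. Let $R>0$ and $0<\varepsilon\le\varepsilon_0$. Then*
$$\frac{c}{1+b}\,\frac{\Lambda}{\varepsilon^2}\ \le\ N_{\rm st}\ \le\ C(1+b)\frac{\Lambda}{\varepsilon^2}. \tag{6}$$
*If $b<1$, then also*
$$c(1-b)\frac{\Lambda}{\varepsilon^2}\ \le\ N_{\rm loc}\ \le\ N_{\rm st}. \tag{7}$$
*Both lower bounds hold with $m=0$ on Hadamard manifolds. The one in (6) holds on a surface, with smooth objectives.*

For $b\le1/2$, noise and constraints therefore change the worst-case complexity by at most a universal factor. The lower bound in (7) comes from the next theorem.

**Theorem 2 (Lower bound without noise).** *Let $\varphi$ be a warping function, $R>0$ and $0<\varepsilon\le\varepsilon_0$. Let $n$ be sufficiently large in terms of $\varphi,R,\varepsilon$. Consider a randomized algorithm on $\mathcal M_\varphi^n$ that makes at most*
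$$\frac1{(20000\,\varepsilon)^2}\,\log\frac{4\varphi(R/2)}{R}$$
*local queries. There is a convex 1-Lipschitz function, with a minimizer at distance $R$ from $o$, on which the algorithm returns an $\varepsilon$-solution with probability at most $1/10$.*

The choices $\varphi(r)=r$ and $\varphi(r)=\sinh r$ give the Euclidean order $\varepsilon^{-2}$ and the hyperbolic order $(1+R)\varepsilon^{-2}$ of [4, 17].

### 3.3. A Subgradient Method with Backtracking

Let $r_0=\min\{\ell(0),R\}$ and $r_j=4^jr_0$, and let $J$ be the first index with $r_J\ge2R$. Put $\ell_0=\ell(0)$ and $\ell_j=\ell(r_j/8)$ for $j\ge1$. With a large universal constant $C_0$, set
$$\zeta_j=1+\frac{r_j}{\ell_j},\qquad n_j=\Big\lceil\frac{C_0\zeta_j}{\varepsilon^2}\Big\rceil,\qquad\eta_j=\frac{3r_j}{\varepsilon n_j},\qquad S_j=\sum_{i=j}^{J-1}n_i .$$

**Algorithm 1.**

*Run$(x,j)$.* Set $x_0=x$. For $t=0,\dots,n_j-1$:

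1. If $d(o,x_t)+r_0<r_j/2$ or $d(o,x_t)>3R$, abort.
2. Query $x_t$. If some $h_k(x_t)>\varepsilon R$, let $g_t$ be a subgradient of that $h_k$. Otherwise *mark* $x_t$ and let $g_t$ be the stochastic subgradient of $f$.
3. If $\sum_{s\le t}\|g_s\|^2>200n_j$, abort.
4. Set $x_{t+1}=\exp_{x_t}(-\eta_jg_t)$.

*Search$(x,j)$.* If $j=J$, return. Otherwise make two successive *trials*. A trial executes Run$(x,j)$ and, if that run completes at a point $x'$, calls Search$(x',j+1)$.

*Main routine.* Execute Search$(o,0)$, charging $n_j$ for each run of level $j$. Stop before the total charge exceeds $30S_0$. The *value* of a run with marked points is the mean of $f$ over those points. Select one such run by Lemma 3 below, and return the running geodesic mean of its marked points. If there is no such run, return $o$.

The running geodesic mean moves a fraction $1/k$ of the way along a geodesic to the $k$-th point. At this mean, every convex function is at most its average over the points.

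**Lemma 3 (Selection).** *Let $0<\varepsilon\le1$. Given $L$ runs with marked points, $\mathcal O(L/\varepsilon^2)$ stochastic queries suffice to select, with probability at least $9/10$, a run whose value is within $\varepsilon R$ of the smallest.*

**Theorem 3 (Non-asymptotic convergence).** *Suppose Assumption 1 holds and $0<\varepsilon\le1$. With a stochastic oracle, Algorithm 1 returns a $2\varepsilon$-solution of Problem 1 with probability at least $3/4$. It makes at most*
$$C\varepsilon^{-2}\big(\Lambda+\log(1+R/\ell(0))\big)$$
*queries.*

The method rests on the triangle inequality. A point that is closer to $x_*$ than $o$ is, by an amount $r$, lies outside the open ball of radius $r$ about $o$. Progress therefore moves the iterates to where larger steps are safe. Backtracking repairs the stages in which noise undoes this progress.

## 4. Applications

### 4.1. Quadratic and Slower Decay

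Suppose $K_p\ge-\kappa/(a+d(o,p))^2$ with $a,\kappa>0$. Then $\ell(r)=(a+r)/\sqrt\kappa$ and $b=1/\sqrt\kappa$. For $\varepsilon\le\varepsilon_0$, Theorem 1 gives the complexity
$$\Theta\Big(\frac{1+\sqrt\kappa\,\log(1+R/a)}{\varepsilon^2}\Big). \tag{8}$$
This holds for the stochastic oracle when $\kappa>0$ and for the local oracle when $\kappa>1$. The constants depend only on $\kappa$, and they are universal for $\kappa\ge4$. The uniform bound of [18] has $R/a$ in place of the logarithm.

Similarly, suppose $K_p\ge-(1+d(o,p))^{-s}$ with fixed $0\le s<2$. Then $b=s/2<1$, and for $R\ge1$ both complexities are $\Theta(R^{1-s/2}/\varepsilon^2)$.

### 4.2. Asymptotically Elliptic Manifolds

Every manifold covered by (8) satisfies (2) with $q=o$. Letting $a\to0$ shows that under (2) alone, no query bound depending only on $\kappa,R,\varepsilon$ is possible, whatever the algorithm. This holds for every $\kappa>0$ with noise, and for $\kappa>1$ without noise.

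Now take $a=R$. Since $d(p,x_*)\le R+d(o,p)$, condition (2) holds with $q=x_*$. For $\kappa\ge4$, (8) shows that $\Omega(\sqrt\kappa/\varepsilon^2)$ queries are needed even in this case. The Riccati inequality in [10, Section 5.4] bounds the Hessian of $\frac12d^2(\cdot,x_*)$ by the positive root of $\delta^2-\delta-\kappa$. That root is $\frac12(1+\sqrt{1+4\kappa})$, although it is printed there with $\kappa^2$ in place of $\kappa$. So for $q=x_*$, the curvature factor given by the argument of [10] has the optimal order.

### 4.3. Decreasing Step Sizes

For $m=0$, the method of [10] is $x_{t+1}=\exp_{x_t}(-\eta_tg_t)$ with a prescribed decreasing sequence $\eta_t$.

**Theorem 4.** *For each $\kappa>0$ there are $c_\kappa>0$ and a Hadamard surface with $K_p\ge-\kappa/(1+d(o,p))^2$ on which the following holds for all large $R$. Let $d(o,x_*)=R$ and $f=\frac12\sqrt{1+d^2(\cdot,x_*)}$. Let $g_t$ be $\operatorname{grad}f(x_t)$ plus independent $\mathsf N(0,\frac14\mathrm{Id})$ noise. For every deterministic nonincreasing sequence of positive step sizes, the iterates started at $o$ satisfy*
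$$\mathbb P\Big[\min_{t\le R^{c_\kappa}}f(x_t)-f(x_*)\ge R/10\Big]\ge\frac34 .$$

On the same instances, Algorithm 1 reaches error $R/20$ with probability at least $3/4$ in $\mathcal O_\kappa(\log R)$ queries. For $\eta_t=R/\sqrt{t+1}$, the bound of [10] read with $q=o$ would give error $\mathcal O_\kappa(R\log T/\sqrt T)$ after $T$ steps, contrary to Theorem 4. The choice $q=x_*$ in its proof is therefore essential.

## 5. Proofs

### 5.1. Proof of Theorem 2 (Lower Bound without Noise)

The direction of the minimizer will have geometrically decreasing coordinates in a hidden frame. In the distance term we truncate this direction at a place that depends on the query, so that undiscovered coordinates do not appear. Truncation creates concave creases. We cancel them by placing convex creases at the same locations in a ramp term.

**The construction.** Put
$$\gamma=20000\,\varepsilon\le\tfrac12,\qquad\sigma=\sqrt{1-\gamma^2},\qquad\lambda=\frac\gamma{1200},\qquad T=\Big\lfloor\gamma^{-2}\log\frac{4\varphi(R/2)}R\Big\rfloor .$$
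We choose $N>T$ large, then $\rho>0$ small, then $n>N$ large. All requirements on $N$ and $\rho$ below depend only on $\varphi,R,\varepsilon$.

Let $e_1,\dots,e_N$ be orthonormal in $\mathbb R^n$, and write $z_k=\langle z,e_k\rangle$. Set
$$y_k=\gamma\sigma^{k-1},\qquad y^{(i)}=\sum_{k\le i}y_ke_k,\qquad\text{so that}\quad\|y^{(i)}\|^2=1-\sigma^{2i}.$$
Define the following functions on $\mathbb R^n$:
$$Q_i(z)=\langle y^{(i)},z\rangle-i\rho,\qquad\bar Q_k=\max_{k\le i\le N}Q_i,\qquad U_k=\bar Q_k-Q_k .$$
The function $U_k$ is nonnegative, convex and $\sigma^k$-Lipschitz, and $U_k(y^{(i)})\le\sigma^{2k}$. For small $\rho$, all unit vectors $z$ satisfy
$$|Q_i(z)|\le\|y^{(i)}\|+i\rho\le\sqrt{1-\sigma^{2i}/4},\qquad1\le i\le N. \tag{9}$$

For $1\le j\le T$ and $j\le k\le N$, define positive weights $w_{jk}$ through their partial sums
$$W_{ji}=\sum_{k=j}^iw_{jk}=\frac{\gamma}{8(\sigma^i+y_j)} .$$
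We have $w_{jj}\sigma^{2j}\le\gamma\sigma^j/8$, and $w_{jk}\sigma^{2k}\le\gamma(\sigma^{k-1}-\sigma^k)/8$ for $k>j$. Hence
$$\sum_kw_{jk}\sigma^{2k}\le\frac{y_j}4,\qquad\sum_kw_{jk}\sigma^k\le\sigma^jW_{jN}\le\frac18 . \tag{10}$$
Let
$$P_j(z)=\frac18\Big(\frac{y_j}2-z_j+\sum_{k=j}^Nw_{jk}U_k(z)\Big).$$
Expanding the maxima in the $U_k$ writes $P_j$ as a maximum of affine forms $\langle v,z\rangle+c$. By (10), $\|v\|\le9/64$, and for small $\rho$ we have $0\le c\le1/32$. Thus Lemma 2(b) applies to each form. By (10) again,
$$P_j(z)\le\frac9{64}\|z-y^{(i)}\|-\frac{y_j}{32},\qquad j\le i\le N. \tag{11}$$

For $x=rz\in\mathcal M^n_\varphi$, define
$$f_j(x)=A(r,P_j(z))+\lambda B(r,\bar Q_j(z)),\qquad f_\infty(x)=\lambda B(r,Q_N(z)),$$
$$G=\max\{f_1,\dots,f_T,\ f_\infty,\ \lambda R/8\}.$$
These functions are continuous, also at $o$, because $A\le r$ and $|B-R|\le r$. The function $f_\infty$ is convex by (9) and Lemma 2(b). The $f_j$ need not be convex.

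**An angle estimate.** Let $z$ be a unit vector with $P_j(z)>0$. Let $i\ge j$ and $\theta_i=\arccos Q_i(z)$. Then
$$\theta_i^2\ge2-2Q_i(z)\ge\|z-y^{(i)}\|^2+\sigma^{2i}.$$
With (11), this gives $\theta_i\ge\sigma^i$, $\theta_i\ge2y_j/9$, and
$$\arcsin P_j(z)\le\frac\pi2\cdot\frac9{64}\,\theta_i<\frac{\theta_i}3. \tag{12}$$
If moreover $Q_i(z)=\bar Q_j(z)$, then
$$\sin\theta_i\ge(\sigma^i+y_j)/9. \tag{13}$$
For $\theta_i\le\pi/2$, this follows from $\sin\theta_i\ge2\theta_i/\pi$ and $\sigma^i+y_j\le\frac{11}2\theta_i$. For $\theta_i>\pi/2$, we have $Q_j\le Q_i<0$, so (9) gives $\sin\theta_i\ge\sigma^j/2\ge(\sigma^i+y_j)/4$.

**Lemma 4.** *$G$ is convex and 2-Lipschitz.*

*Proof.* We show that near each $x=rz\ne o$, the function $G$ has a convex 2-Lipschitz minorant that equals $G$ at $x$. This is clear if $f_\infty$ or the constant attains the maximum at $x$. Otherwise, for some $j$,
$$G(x)=f_j(x)>f_\infty(x)\ge\lambda B(r,\bar Q_j(z)),$$
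and so $P_j(z)>0$.

Let $i\ge j$ be the smallest index with $Q_i(z)=\bar Q_j(z)$. Then $U_i(z)=0$, and near $z$ we have $\bar Q_k=Q_i+U_i$ for $j\le k\le i$. Hence, near $z$,
$$P_j=\tilde P+\tfrac18W_{ji}U_i,$$
where $\tilde P$ is obtained from $P_j$ by replacing $U_k$ with $Q_i-Q_k$ for $k\le i$. For $x'=r'z'$, put
$$\psi(x',u)=A\big(r',\tilde P(z')+\tfrac18W_{ji}u\big)+\lambda B\big(r',Q_i(z')+u\big).$$
Then $f_j(x')=\psi(x',U_i(z'))$ near $x$. By (12), (13) and Lemma 2(c),
$$\partial_u\psi(x,0)\ge\frac{A_s(r,P_j(z))}{\sigma^i+y_j}\Big(\frac\gamma{64}-18\lambda\Big)>0 .$$
By continuity, $\partial_u\psi>0$ near $(x,0)$. Since $U_i\ge0$, we obtain $G(x')\ge f_j(x')\ge\psi(x',0)$ near $x$, with equality at $x$. The function $\tilde P$ is a maximum of some of the affine forms of $P_j$. So $\psi(\cdot,0)$ is convex and $(1+\lambda)$-Lipschitz by Lemma 2(b).

A continuous function on an interval with such a minorant at each interior point is convex. If it were not, adding an affine function and a small positive multiple of $t^2$ would produce an interior maximum, which a strictly convex touching minorant forbids. The minorants also bound its slopes by 2. This proves the lemma along geodesic segments that miss $o$. The other segments are limits of these. ∎

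**Lemma 5.** *For $1\le t\le T+1$, let $\Omega_t$ be the open set of points $rz\ne o$ with $|z_k|<\rho$ for $t\le k\le N$. If $\rho$ is small and $t\le T$, then on $\Omega_t$ the function $G$ is a fixed function of $r,z_1,\dots,z_t$.*

*Proof.* On $\Omega_t$ we have $Q_t>Q_{t+1}>\dots>Q_N$. Hence $\bar Q_k=\max_{k\le i\le t}Q_i$ for $k\le t$, and $U_k=0$ for $k\ge t$. So $f_1,\dots,f_t$ involve only $r,z_1,\dots,z_t$. It remains to show that $f_t$ dominates $f_\infty$ and every $f_j$ with $j>t$.

For $j\ge t$ we have $P_j=(y_j/2-z_j)/8$. Let $\delta=(y_T-y_{T+1})/32$. For small $\rho$, we get $P_t>\delta$, and $P_j\le P_t-\delta$ for $j>t$. All the functions in question are therefore at most
$$A(r,P_t-\delta)+\lambda B(r,Q_N).$$
By the mean value theorem, there are $a\in(0,P_t)$ and $s\in[Q_N,Q_t]$ with
$$A(r,P_t)-A(r,P_t-\delta)=\delta A_s(r,a),\qquad B(r,Q_N)-B(r,Q_t)\le2N\rho\,|B_s(r,s)| .$$
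By (12), $3\arcsin a<\theta_t\le\arccos s$. Lemma 2(c) and (9) then give $|B_s(r,s)|\le4\sigma^{-N}A_s(r,a)$. So $f_t$ dominates, for every $r>0$, once $8\lambda N\rho\,\sigma^{-N}\le\delta$. ∎

**A patch at the origin.** The germ of $G$ at $o$ could reveal the frame, so we cover it. Put $\mu=\frac18+\lambda\gamma$ and
$$f_0(x)=\lambda R+\mu\big(d(x,Re_1)-R\big).$$
As $r\to0$, we have $A(r,s)=r[s]_++o(r)$ and $B(r,s)=R-rs+o(r)$, uniformly in $s$. Since $w_{11}/8\ge\gamma/128\ge\lambda$, we also have $P_1-\lambda\bar Q_1\ge\gamma/16-\mu z_1$. Therefore
$$f_1-f_0\ge\gamma r/16-o(r).$$
Choose $\bar r\in(0,R)$, independent of $n$ and of the frame, so that $G-f_0\ge\gamma\bar r/32$ on the sphere $r=\bar r$. Define
$$f=\max\{G,\ f_0+\gamma\bar r/64\}\ \text{ on }\mathbb B(o,\bar r),\qquad f=G\ \text{ elsewhere}.$$
Then $f=G$ near that sphere, so $f$ is convex and 2-Lipschitz. Near $o$ it equals $f_0+\gamma\bar r/64$. By Lemma 5, for $t\le T$ the germ of $f$ at any point of $\Omega_t\cup\{o\}$ is determined by that point and $e_1,\dots,e_t$.

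**The optimality gap.** Let $x_*=Ry^{(N)}/\|y^{(N)}\|$. For large $N$, (11) shows that $P_1,\dots,P_T$ are negative in the direction of $x_*$. Hence, for large $N$ and small $\rho$,
$$f_j(x_*)\le f_\infty(x_*)=\lambda B\big(R,\sqrt{1-\sigma^{2N}}-N\rho\big)\le\lambda R/8 .$$
Thus $x_*$ minimizes $f$, with value $\lambda R/8$.

On $\Omega_{T+1}$ we have $Q_N\le Q_T\le\sqrt{1-\sigma^{2T}}$, so
$$\arccos Q_N\ge\sigma^T\ge e^{-\gamma^2T}\ge\frac R{4\varphi(R/2)} .$$
By (5), $f\ge f_\infty\ge\lambda R/4$ there, and the same holds at $o$. The 1-Lipschitz function $f/2$ therefore has gap at least $\lambda R/16>\varepsilon R$ on $\Omega_{T+1}\cup\{o\}$.

**Random frames.** Draw the frame uniformly, and fix the random seed of the algorithm. Let $x_1,\dots,x_T$ be its queries to $f/2$, and let $x_{T+1}$ be its output. Let $E_t$ be the event that $x_s\in\Omega_s\cup\{o\}$ for all $s\le t$.

On $E_{t-1}$, the point $x_t$ coincides with a function of $e_1,\dots,e_{t-1}$. Given these vectors, each $e_k$ with $k\ge t$ is uniform on the unit sphere of their orthogonal complement. So $\mathbb E\langle z,e_k\rangle^2\le1/(n-T)$ for any unit vector $z$ that they determine. Markov's inequality and a union bound give
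$$\mathbb P[E_{t-1}\setminus E_t]\le\frac N{\rho^2(n-T)} .$$
For large $n$, $E_{T+1}$ has probability at least $9/10$. On that event the output is not an $\varepsilon$-solution. Averaging over the seed and then choosing a frame proves Theorem 2. ∎

### 5.2. Proof of Theorem 3 (Upper Bound)

Call a run *good* if it has marked points and its value is at most $f(x_*)+\varepsilon R$. Call it *bad* otherwise. An aborted run may be good. Define
$$\Phi(x)=r_0+\frac{d^2(o,x_*)-d^2(x,x_*)}{2R},\qquad u_j(x)=\Big[1-\frac{\Phi(x)}{r_j}\Big]_+,\qquad V_j=64u_j^2 .$$
The triangle inequality gives $\Phi(x)\le r_0+d(o,x)$, and $\Phi(x)<0$ if $d(o,x)>3R$. So an abort in Step 1 implies $\Phi(x_t)<r_j/2$. Also $V_0(o)=0$, and $V_J\ge1$ everywhere because $\Phi\le3R/2$.

**Lemma 6.** *Let $\delta=1/100$. If $C_0$ is large enough, then for all $x$ and all $j<J$, Run$(x,j)$ and its endpoint $x'$ satisfy*
$$\mathbb P[\text{bad, aborted}]+\mathbb E\big[V_{j+1}(x');\ \text{bad, completed}\big]\le V_j(x)/10+\delta .$$

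*Proof.* We have $n_j\eta_j^2\le9r_j^2/(C_0\zeta_j)$. By Step 3, each step taken has length at most $r_j\sqrt{1800/C_0}\le r_j/16$. By Step 1, it starts at a point $x_t$ with $d(x_t,x_*)\le4R$ and with $K\ge-\ell_j^{-2}$ on $\mathbb B(x_t,r_j/8)$.

Let $v_t$ be the initial velocity of a minimizing geodesic from $x_t$ to $x_*$, parametrized on $[0,1]$. Lemma 1 with $a=r_j/16$, together with $r_j<2R$, gives
$$\Phi(x_{t+1})\ge\Phi(x_t)-\frac{\eta_j}R\langle g_t,v_t\rangle-\frac{33\zeta_j}{r_j}\eta_j^2\|g_t\|^2 . \tag{14}$$
Let $\bar g_t$ be the conditional mean of $g_t$. Let $M_t$ be the martingale with increments $\eta_j\langle g_t-\bar g_t,v_t\rangle/R$, stopped when the run ends. Doob's inequality gives $\mathbb E\max_tM_t^2\le576r_j^2/C_0$. Put
$$Z=59400/C_0+\max_t|M_t|/r_j,$$
and take $C_0$ so large that $12\,\mathbb EZ^2\le1/200$.

Step 3 causes an abort with probability at most $1/200$. Suppose that it does not, and that the run is bad and takes $\tau$ steps. At an unmarked point, $-\langle\bar g_t,v_t\rangle\ge h_k(x_t)-h_k(x_*)>\varepsilon R$. At a marked point, $-\langle\bar g_t,v_t\rangle\ge f(x_t)-f(x_*)$, and these differences average more than $\varepsilon R$. Summing (14) gives
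$$\Phi(x_\tau)\ge\Phi(x)+3r_j\tau/n_j-Zr_j .$$
Write $u=u_j(x)$. If the run completes, then $u_{j+1}(x')\le(u+Z)/4$, so $V_{j+1}(x')\le4(u+Z)^2$. If it aborts in Step 1, then $u+Z\ge1/2$, so $1\le4(u+Z)^2$. Finally,
$$4(u+Z)^2\le6u^2+12Z^2\le V_j(x)/10+12Z^2 .$$
Taking expectations proves the lemma. ∎

**Probability of a good run.** Ignore the budget for now. Let $p_j(x)$ be the probability that one trial of Search$(x,j)$ contains no good run, and put $p_J=1$. The whole call then contains no good run with probability $p_j(x)^2$. We claim that
$$p_j^2\le V_j+\delta\quad(j\le J),\qquad p_j\le V_j/10+2\delta\quad(j<J). \tag{15}$$
The first bound holds at $J$. By Lemma 6, the first bound at $j+1$ implies the second at $j$. The second implies the first at $j$: this is trivial if $V_j\ge1$, and otherwise $p_j^2\le V_j^2/50+8\delta^2\le V_j+\delta$.

**Expected charge.** Let $H_j(x)$ be the expected charge of Search$(x,j)$ up to and including its first good run, counting all runs if none is good. We claim that
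$$H_j\le3\big[(1-p_j^2)S_j+n_jV_j\big]. \tag{16}$$
This holds at $J$, where $H_J=0$. For $j<J$, write $p=p_j(x)$ and $V=V_j(x)$. Then
$$H_j(x)=(1+p)\big(n_j+\mathbb E[H_{j+1}(x');\ \text{bad, completed}]\big).$$
We have $n_{j+1}\le4n_j$ because $\ell$ is nondecreasing. Also
$$\mathbb E[1-p_{j+1}(x')^2;\ \text{bad, completed}]\le1-p .$$
The induction hypothesis and Lemma 6 now give
$$H_j(x)\le3(1-p^2)S_{j+1}+n_j(2.24+2.4V).$$
By (15), $3(1-p^2)+3V\ge2.94+2.7V$. This proves (16).

**Conclusion.** At the root, $p_0(o)^2\le1/100$ and $H_0(o)\le3S_0$. By Markov's inequality, a good run occurs within the budget with probability at least $0.89$. By Lemma 3, with probability at least $0.79$ the selected run has value at most $f(x_*)+2\varepsilon R$. Its marked points satisfy every $h_k\le\varepsilon R$, so their running mean is a $2\varepsilon$-solution.

There are at most $30S_0\varepsilon^2$ runs, so selection also costs $\mathcal O(S_0)$ queries. For $1\le j<J$, monotonicity of $\ell$ gives
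$$\frac{r_j}{\ell_j}\le\frac{32}3\int_{r_j/32}^{r_j/8}\frac{dr}{\ell(r)} .$$
These intervals lie in $[0,R]$ and do not overlap, and $r_0/\ell_0\le1$. Hence $S_0\le C\varepsilon^{-2}(J+\Lambda)$. Since $J\le C(1+\log(1+R/\ell(0)))$, the theorem follows. ∎

### 5.3. Proof of Theorem 1 (Query Complexity)

Since $\ell(r)\le(1+b)(\ell(0)+r)$, we have $\log(1+R/\ell(0))\le(1+b)I(R)$. Theorem 3, applied with $\varepsilon/2$, gives the upper bound.

For the lower bounds, we may assume that $\ell$ is smooth and constant near $0$. Indeed, average $\max\{\ell(r+s),\ell(2a)\}$ against a smooth probability density supported on $s\in[0,a]$. For small $a$, the result lies between $\ell$ and $2\ell$, and it is nondecreasing and $b$-Lipschitz.

Concavity of $I$ gives $I(R/4)\ge I(R)/4$. Convexity of a warping function $\varphi$ gives
$$\frac{4\varphi(R/2)}R\ge\max\{2,\ \varphi'(R/4)\}. \tag{17}$$

**The local oracle.** Let $b<1$. Solve $\varphi'=\sqrt{1+\varphi^2/\ell^2}$ with $\varphi(0)=0$. Near $0$, the solution is $\ell(0)\sinh(r/\ell(0))$. Write $\varphi/\ell=\sinh\omega$, so that $\varphi'=\cosh\omega$. Differentiation gives
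$$\omega'=\frac{1-\ell'\tanh\omega}\ell\ge\frac{1-b}\ell,\qquad\frac{\varphi''}\varphi=\frac{1-\ell'\tanh\omega}{\ell^2}\in[0,\ell^{-2}].$$
Thus $\varphi$ extends to a warping function. By (3), every $\mathcal M^n_\varphi$ satisfies Assumption 1. Moreover $\varphi'(r)\ge\cosh((1-b)I(r))$. Theorem 2 and (17) now give (7).

**The stochastic oracle.** For any $b$, solve $\varphi''=\varphi/\ell^2$ with $\varphi(0)=0$ and $\varphi'(0)=1$. The surface $\mathcal M^2_\varphi$ has curvature $-\ell^{-2}$.

Put $s_0=0$ and $s_{k+1}=s_k+\ell(s_k)/(1+b)$. On $[s_k,s_{k+1}]$ we have $\ell\le2\ell(s_k)$ and $\varphi(s_k+t)\ge t\varphi'(s_k)$. Across this interval, $\varphi'$ therefore grows by a factor of at least $1+1/(8(1+b)^2)$, while $I$ grows by at most $1/(1+b)$. Hence
$$\log\varphi'(r)\ge\frac{I(r)}{16(1+b)}-\frac1{16}. \tag{18}$$

Place $L=\lfloor4\pi\varphi(R/2)/R\rfloor\ge6$ equally spaced points $a_i$ on the circle of radius $R$. By (5), they are at least $R/2$ apart. The functions
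$$f_i=8\varepsilon\sqrt{d^2(\cdot,a_i)+R^2/100}$$
are smooth, convex and $8\varepsilon$-Lipschitz. An $\varepsilon$-solution for $f_i$ is at distance less than $R/4$ from $a_i$, so it identifies $i$.

Let the oracle add $\mathsf N(0,\frac14\mathrm{Id})$ noise to the gradient. Its second moment is at most 1. Each answer has Kullback–Leibler divergence at most $128\varepsilon^2$ from pure noise. For a uniformly random $i$, the chain rule and Fano's inequality bound the success probability after $T$ queries by
$$\frac{128\varepsilon^2T+\log2}{\log L}.$$
Success with probability $2/3$ thus requires $T\ge c\varepsilon^{-2}\log L$. By (17) and (18), this is the lower bound in (6). ∎

### 5.4. Proof of Theorem 4 (Decreasing Step Sizes)

Use the surface just constructed for $\ell(r)=(1+r)/\sqrt\kappa$. By (18), $\varphi'(r)\ge c\,r^\nu$ for some $\nu=\nu(\kappa)>0$. Put $c_\kappa=\min\{1/8,\nu/4\}$ and $T=\lfloor R^{c_\kappa}\rfloor$. Implied constants below depend only on $\kappa$.

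Let $t_1$ be the number of indices $t<T$ with $\eta_t>R/T^2$. These indices come first. The remaining steps have total expected length at most $R/T$, so with probability $1-\mathcal O(1/T)$ their total length is at most $R/4$.

For $t<t_1$, the conditional density of $-\eta_tg_t$ is at most $2/(\pi\eta_t^2)$. Since $\log_{x_t}$ is 1-Lipschitz, it maps $\mathbb B(o,s)$ into the disc of radius $s$ about $\log_{x_t}o$. Therefore
$$\mathbb P[d(o,x_{t+1})\le R^{2/3}]\le2T^4R^{-2/3}.$$
The direction of $g_t$ has a bounded conditional density, because its mean has norm at most $1/2$. So if $d(o,x_t)>R^{2/3}$, the next step meets $\mathbb B(o,R^{1/3})$ with conditional probability $\mathcal O(R^{-1/3})$.

Outside an event of probability $\mathcal O(T^5R^{-2/3}+TR^{-1/3})$, all steps with $1\le t<t_1$ therefore avoid $\mathbb B(o,R^{1/3})$. By (4), together they change the polar angle by $\mathcal O(TR^{-\nu/3})$. The polar angle of $x_1$ has bounded density. By (5) and (17), a point at distance less than $R/2$ from $x_*$ has polar angle within $\mathcal O(R^{-\nu})$ of that of $x_*$.

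It follows that $d(x_t,x_*)\ge R/2$ for all $t\le t_1$, and $d(x_t,x_*)\ge R/4$ for all $t\le T$, with probability tending to 1 as $R\to\infty$. The convergence is uniform over the step sizes. On this event, $f(x_t)-f(x_*)\ge R/8-1/2\ge R/10$ for large $R$. ∎

## 6. Discussion and Final Remarks

For a nondecreasing Lipschitz curvature scale, the factor $1+R/\ell$ of the uniform theory becomes $1+\int_0^Rdr/\ell(r)$, and no algorithm improves on this in the worst case. Under quadratic decay, each doubling of a large radius costs an additional $\Theta(\varepsilon^{-2})$ stochastic queries on average, with constants depending on $\kappa$.

Three questions remain open. First, the lower bound without noise needs $b<1$, which means $\kappa>1$ under quadratic decay. We do not know whether exact oracles are substantially more powerful when $\kappa\le1$. Second, if the curvature decays faster than quadratically, then $\ell$ is not Lipschitz. Theorem 3 still applies, but we have no lower bound matching its logarithmic term. Third, Theorem 2 uses a large dimension, which we have not tried to minimize.

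## Appendix A. Proof of Lemma 1

We use the Hessian comparison theorem in the following form [13]. If $K\ge-1/\ell^2$ along a minimizing geodesic from $z$ to $p$, then the Hessian of $\frac12d^2(z,\cdot)$ at $p$ is at most $1+d(z,p)/\ell$, in the sense of upper support functions.

Let $z=\exp_xv'$, where $v'$ is the nonnegative multiple of $v$ of length $\min\{d,a\}$. A minimizing geodesic from $z$ to a point of $\mathbb B(x,a)$ has length at most $2a$ and stays in $\mathbb B(x,2a)$. Put $\zeta=1+2a/\ell$. Hessian comparison along $t\mapsto\exp_x(tw)$ and the first variation formula give
$$d^2(\exp_xw,z)\le\|v'\|^2-2\langle v',w\rangle+\zeta\|w\|^2 .$$
If $d\le a$, this proves the lemma. Otherwise let $d'=d(\exp_xw,y)$. Concavity of the square root and the triangle inequality give
$$d'-d\le-\frac{\langle v,w\rangle}d+\frac{\zeta\|w\|^2}{2a}.$$
Now use $d'^2-d^2=2d(d'-d)+(d'-d)^2$ and $|d'-d|\le\|w\|$. ∎

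## Appendix B. Proof of Lemma 2

The half-space $\{\langle x,e\rangle\le0\}$ is convex, since its boundary is totally geodesic and geodesics are unique. The nearest point to $rz$ is unique, so it is fixed by every orthogonal map that fixes $z$ and $e$. Thus $A$ and $B$ can both be computed in a plane containing $z$ and $e$, and they do not depend on $n$.

*(a)* The distance to a point or to a complete geodesic in a Hadamard surface is smooth where it is positive. This gives the stated regularity.

Let $0<a<1$ and $\alpha=\arcsin a$. Then $A(r,a)$ is the distance from $(r,\alpha)$ to the line $\theta\in\{0,\pi\}$. The shortest segment is perpendicular to the line. Its foot is not $o$, because $\alpha\ne\pi/2$. Let $r_A$ be the radius of the foot. There $\beta=0$, so by (4) the segment sweeps less than $\pi/2$. Its foot therefore lies on the ray $\theta=0$, and it sweeps exactly $\alpha$. The first variation formula gives
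$$A_s(r,a)=\varphi(r_A)/\cos\alpha\ge\varphi(r_A)>0 .$$

Next let $|s|<1$ and $\theta=\arccos s$. Let $r_B\le r$ be the distance from $o$ to the complete geodesic through $(R,0)$ and $(r,\theta)$. By (4) and the first variation formula,
$$\theta<\pi/\varphi'(r_B),\qquad-B_s(r,s)=\varphi(r_B)/\sin\theta>0 .$$
Monotonicity on all of $[-1,1]$ follows by continuity, since $A=0$ for $s\le0$.

*(b)* First let $c=0$. Extend $v$ to a unit vector of $\mathbb R^{n+1}$. The two functions are then restrictions of distances to convex subsets of $\mathcal M_\varphi^{n+1}$. Since $\mathcal M_\varphi^n$ is totally geodesic there, they are convex and 1-Lipschitz. For $c>0$, monotonicity gives
$$A(r,\langle v,z\rangle+c)=\max_{\|w\|\le1}A(r,\langle v+cw,z\rangle),$$
$$B(r,\langle v,z\rangle-c)=\max_{\|w\|\le1}B(r,\langle v+cw,z\rangle).$$
Taking maxima preserves both properties.

*(c)* By the formulas in (a), it suffices to show that $\varphi(r_B)\le2\varphi(r_A)$. Suppose not. Then $r_A<r_B\le r$, so the perpendicular segment reaches radius $r_B$. At that radius $\cos\beta<1/2$ by (4). Up to that radius $\varphi'\le\varphi'(r_B)$, because $\varphi$ is convex. Hence
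$$\alpha\ge\frac{\pi/3}{\varphi'(r_B)}>\frac\theta3,$$
contrary to the hypothesis. ∎

## Appendix C. Proof of Lemma 3

To sample a run, choose one of its marked points uniformly. Let $\chi:[0,1]\to\mathcal M$ be a minimizing geodesic from $o$ to that point. Query $\chi(s)$ at a uniform $s$, and record $\langle g,\dot\chi(s)\rangle$. Since $f\circ\chi$ is convex, the mean of this sample is the value of the run minus $f(o)$. Its second moment is at most $9R^2$.

Play a knockout tournament, giving a bye when the number of runs is odd. In round $i=1,2,\dots$, compare each pair with $\lceil C_12^{3i/4}/\varepsilon^2\rceil$ fresh samples per run, and keep the run with the smaller sample mean. Apply Chebyshev's inequality to the match of the best surviving run. It shows that the smallest surviving value increases by more than $2^{-i/4}\varepsilon R/6$ with probability at most $648\cdot2^{-i/4}/C_1$.

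Since $\sum_{i\ge1}2^{-i/4}<6$, a large $C_1$ makes the total increase at most $\varepsilon R$ with probability at least $9/10$. Round $i$ has at most $2^{1-i}L$ matches, so the total number of queries is $\mathcal O(L/\varepsilon^2)$. ∎
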